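# Learning the Full-Information Value of Strongly Coupled Linear Programs from Small Data

Claude

*Autonomous unpublished manuscript*

In the small-data, large-scale regime, each of $n$ objective coefficients is known through one estimate of fixed precision, and in general no policy approaches the full-information optimum. We show that the *value* of that optimum can nevertheless be learned, even when order $n$ dense constraints couple the variables. For Gaussian estimates and any such linear program, we construct a statistic that, up to a small error, lies between the true optimal value and the value of a slightly relaxed program. It fails with probability exponentially small in $n$, and it recovers the optimal value itself whenever the normalized dual prices have bounded mean square. Design problems with exponentially many alternatives can therefore be solved to full-information optimality. The proof rests on a dimension-free deconvolution theorem: every bounded-depth composition of bounded linear maps and coordinatewise Lipschitz maps has a nearly unbiased Lipschitz estimator, at every noise level. The conditioning requirement is sharp up to a power of $\log\log n$, and the result fails for integer programs.

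*Key words:* Data-driven optimization. Small-data, large-scale regime. Value of information. Functional estimation.

## 1. Introduction

A decision-maker with little data needs to know what to do, and also what the shortage of data is costing. Two examples illustrate the second need.

**Pricing Better Forecasts:** A retailer allocates many slow-moving products to many sites, with a capacity constraint for each product and each site. A vendor offers accurate forecasts of the margins. The offer is worth the optimal value under the true margins, less what the retailer earns today.

**Designing a Network before Its Costs Are Known:** A carrier must choose depots now, from a few observations per lane. It will route freight later, after learning the true lane costs. Each design is worth the optimal value of a linear program whose coefficients the carrier has barely observed.

Both examples concern the number

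$$\mathrm P^n:\qquad Z^*(\mu)=\max_{x\in\mathcal X}\ \frac1n\mu^\top x,$$

where $\mathcal X\subseteq[0,1]^n$ is known and each $\mu_j$ is seen through one noisy estimate $\hat\mu_j$. Gupta and Rusmevichientong (2021), henceforth GR, introduced this regime. Their Theorem 2.7 shows that no policy can guarantee performance close to $Z^*(\mu)$, so they adopt the best policy in a class as their benchmark. This leaves open whether the data reveal how far any policy falls short of $Z^*(\mu)$.

We have two main messages. First, for linear programs the data do reveal this, far beyond the weakly coupled case. Second, what can hide the value is poor conditioning or integrality. A linear number of dense constraints cannot do so by itself.

**Our Contributions and Main Results:** Theorem 3.1 applies to every linear program with $O(n)$ constraints and assumes no sparsity, randomness or other structure. It estimates $Z^*(\mu)$ up to a small relaxation of the constraints, with exponentially small failure probability. Under a condition on the dual prices, the relaxation can be removed (Corollary 3.2). One can then choose among $e^{cn}$ designs almost as well as if $\mu$ were known (Corollary 3.3).

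Our main technical result, Theorem 4.2, is not specific to optimization. It removes Gaussian noise, in expectation, from the output of any bounded number of first-order iterations or neural-network layers, uniformly in the dimension and the signal. It also gives best-in-class guarantees for objectives that are nonlinear and non-separable in $\mu$ (Corollary 4.3). GR named nonlinear problems as a direction for future work.

Finally, we identify the limits. A condition number as small as a power of $\log\log n$ can make the value unlearnable (Theorem 5.1), and so can integer variables (Theorem 5.2). Our positive results establish what is learnable, but we obtain no explicit rate in the accuracy. Theorem 5.1 shows that the worst-case rate is necessarily very slow.

**Relationship to Prior Work:** Ito et al. (2018), GR, Gupta et al. (2024) and Chen et al. (2025) remove in-sample bias from the performance of a *policy*. That target is linear in $\mu$ once the decision is fixed, whereas $Z^*(\mu)$ involves a decision we never observe. The bias of the sample average approximation (SAA) value is classical (Mak et al. 1999). The confidence intervals of Guigues et al. (2017) shrink as the sample size grows, while our precision stays fixed. Closest in spirit, Kong et al. (2020) estimate the optimal value of a linear contextual bandit with Gaussian contexts from too few samples to learn a good policy. There the value depends only on the arms' means and a small covariance matrix.

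When $\mathcal X=[0,1]^n$, our problem is equivalent to estimating an $\ell_1$ norm, which Cai and Low (2011) solved, following Lepski et al. (1999). Their method uses separability. For non-separable functionals, higher-order bias corrections require the noise to be small in norm (Koltchinskii and Zhilova 2021; see also Chang and Kuchibhotla 2026). In our scaling the noise is as large as the signal, and Koltchinskii and Zhilova show that no degree of smoothness then guarantees a consistent estimator. To our knowledge, no earlier result covers compositions of dense linear and nonlinear layers in this scaling.

We borrow three standard devices: splitting a Gaussian observation into independent copies, estimating polynomials without bias, and expanding around a pilot estimate (Ibragimov et al. 1987, Nemirovski 2000). The new step combines them so that the construction can be repeated across layers.

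## 2. Formulation and Conditioning in the Small-Data, Large-Scale Regime

We write $\|\cdot\|_2$ for the Euclidean norm and $\|A\|$ for the operator norm.

**Assumption 2.1 (Gaussian Estimates)** The $\hat\mu_j\sim\mathcal N(\mu_j,1/\nu_j)$ are independent, with known precisions $\nu_j\ge 1/\sigma^2$.

Except in Theorem 5.2, the feasible region is a non-empty polyhedron

$$\mathcal X=\{x\in[0,1]^n: Ax\le b\},\qquad 0\neq A\in\mathbb R^{m\times n}. \tag{2.1}$$

**Definition 2.2 (Relaxed Value and Condition Number)** Let

$$Z^*_\epsilon(\mu)=\max\Big\{\tfrac1n\mu^\top x:\ x\in[0,1]^n,\ \|(Ax-b)^+\|_2\le\epsilon\|A\|\sqrt n\Big\}.$$

Let $\kappa(\mu)$ be the least value of $\|A\|\,\|\lambda\|_2/\sqrt n$ over optimal solutions of the dual problem $\min_{\lambda\ge0}\, b^\top\lambda+\sum_j(\mu_j-A_j^\top\lambda)^+$, where $A_j$ is the $j$th column of $A$.

For an optimal $\lambda$ and any $x\in[0,1]^n$, duality gives $\mu^\top x\le nZ^*(\mu)+\lambda^\top(Ax-b)$. Hence

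$$Z^*(\mu)\le Z^*_\epsilon(\mu)\le Z^*(\mu)+\epsilon\,\kappa(\mu). \tag{2.2}$$

We may use any description of $\mathcal X$ that does not depend on $\mu$. In the following examples, $\|\mu\|_\infty\le C_\mu$.

**Example 2.3 (Few Constraints)** GR assume $|A_{ij}|\le C_A$ and a feasible point with slack $ns_0$ in every constraint. Then $\|\lambda\|_1\le C_\mu/s_0$ and $\|A\|\le C_A\sqrt{mn}$. Thus $\kappa\le C_AC_\mu\sqrt m/s_0$, which is bounded for fixed $m$.

**Example 2.4 (Matching and Allocation)** Let $A$ be a 0–1 matrix with at most $\Delta$ ones per column and $d_i\ge1$ ones in row $i$, and let $b\ge0$. Optimal prices may be capped at $C_\mu$. After dividing row $i$ by $\sqrt{d_i}$, we have $\|A\|^2\le\Delta$ and $\|\lambda\|_2^2\le C_\mu^2\Delta n$. Thus $\kappa\le\Delta C_\mu$ and $m\le \Delta n$. The case $\Delta=2$ covers fractional matching on every graph.

**Example 2.5 (Standard Form)** Given arbitrary equalities $Ax=b$, orthonormalize the rows and write each as two inequalities. Then $m\le2n$ and $\kappa\le\sqrt2\,(C_\mu+\|r\|_2/\sqrt n)$, where $r$ is an optimal vector of reduced costs. Every standard-form program whose reduced costs have bounded mean square is thus well conditioned.

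The SAA value $Z^*(\hat\mu)$ is inconsistent even without coupling. If $\mathcal X=[0,1]^n$, $\mu=0$ and $\nu_j=1$, it converges to $1/\sqrt{2\pi}$ although $Z^*(\mu)=0$. For fixed $m$, one can search over dual prices, as in GR's analysis, and reduce to a separable problem. When $m$ is proportional to $n$, that search overfits in turn.

## 3. Estimating the Full-Information Value

The main result of this section is the following.

**Theorem 3.1 (The Value of a Linear Program Is Learnable)** *For all $\epsilon,\sigma,C_\mu,K>0$ there is a constant $c>0$ with the following property. Suppose Assumption 2.1 holds and $\mathcal X$ is given by (2.1) with $m\le Kn$. Then there is an estimator $\hat Z(\hat\mu)$ such that, for every $\mu\in[-C_\mu,C_\mu]^n$,*

$$\mathbb P\big\{Z^*(\mu)-\epsilon\ \le\ \hat Z\ \le\ Z^*_\epsilon(\mu)+\epsilon\big\}\ \ge\ 1-2e^{-cn}.$$

The constant $c$ does not depend on $n$, $A$, $b$ or $\mu$. See Appendix B for the proof. Applying the theorem with $\epsilon/(K+1)$ and using (2.2) gives:

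**Corollary 3.2 (Well-Conditioned Programs)** *In the same setting, with a smaller $c$, there is an estimator with $\mathbb P\{|\hat Z-Z^*(\mu)|>\epsilon\}\le2e^{-cn}$ whenever $\kappa(\mu)\le K$.*

The exponential tail turns estimation into a guarantee for decisions. Halving $c$ and taking a union bound gives:

**Corollary 3.3 (Full-Information Optimal Design)** *Consider at most $e^{cn}$ designs $\theta$. Suppose each has a known cost $f_\theta$ and a linear program with value $Z_\theta^*(\mu)$ that satisfies the hypotheses of Corollary 3.2. Let $\hat\theta$ maximize $\hat Z_\theta-f_\theta$. With probability at least $1-2e^{-cn}$,*

$$Z^*_{\hat\theta}(\mu)-f_{\hat\theta}\ \ge\ \max_\theta\{Z^*_\theta(\mu)-f_\theta\}-2\epsilon.$$

Thus a two-stage problem with $o(n)$ binary first-stage variables and well-conditioned linear recourse can be solved as if $\mu$ were known. With $n$ first-stage variables this is impossible, by GR's Theorem 2.7.

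The proof of Theorem 3.1 gives two further facts. The right-hand side $b$ may also be unknown, if it is observed with independent Gaussian errors of known standard deviation at most $\sigma\|A\|$. Moreover, $\hat Z$ is $O(n^{-1/2})$-Lipschitz. Data that can be coupled to Gaussian data within distance $\delta\sqrt n$ therefore add only $O(\delta)$ to the error.

## 4. Deconvolving Layered Maps

A bounded number of projected gradient steps approximates the value of a linear program in the sense of Theorem 3.1. Such steps have the following form.

**Definition 4.1 (Layered Map)** A map $u:\mathbb R^N\to\mathbb R^N$ is *$(L,K)$-layered* if $u=u^L$, where

$$u^0(\mu)=\mu,\qquad u^\ell(\mu)=\varphi^\ell\big(W^\ell u^{\ell-1}(\mu)\big),\quad \ell=1,\dots,L.$$

Here $\|W^\ell\|\le K$, and $\varphi^\ell$ applies a 1-Lipschitz function $\varphi^\ell_j:\mathbb R\to\mathbb R$ to each coordinate $j$.

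**Theorem 4.2 (Dimension-Free Deconvolution)** *For all $\epsilon,\sigma,K,L$ there is a constant $C$ with the following property. For every $N$ and every $(L,K)$-layered map $u$, there is a $C$-Lipschitz map $G:\mathbb R^N\to\mathbb R^N$ such that, for $\xi\sim\mathcal N(0,I)$,*

$$\big\|\mathbb E\,G(\mu+\sigma\xi)-u(\mu)\big\|_2\le\epsilon\sqrt N\qquad\text{for all }\mu\in\mathbb R^N.$$

Applied to gradient steps, the theorem gives a vector whose *mean* is nearly an optimal solution. The vector itself may lie far outside $[0,1]^n$. It is not a policy, so there is no conflict with GR's lower bound.

### 4.1. Proof Outline for Theorem 4.2

Polynomials in $\mu$ have unbiased estimators, which suggests replacing each $\varphi_j^\ell$ by a polynomial. For dense matrices this fails. A coordinate of $Wx$ can be of order $\sqrt N$ when $x\in[0,1]^N$. The polynomial explodes there, and the next matrix spreads the error everywhere. Our proof avoids this through three ideas.

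*1) Random Polynomial Surrogates.* We split the observation into independent, noisier copies, called pilots. At each layer we maintain a vector of polynomials $q$, with coefficients computed from pilots, such that $q(\mu)\approx u^\ell(\mu)$. It needs to be accurate only at the true $\mu$.

*2) Peeling Off One Degree per Pilot (Lemma C.4).* The top-degree part of a polynomial does not depend on where the polynomial is centered. Using one pilot $Y^r$ per degree, we write

$$Q(x)=Q_0+\sum_r H_r\big((x-Y^r)/s_r\big),$$

where $H_r$ is determined *before* $Y^r$ is drawn. At $x=\mu$, its argument is exactly standard Gaussian. So $e^{i\omega Q(\mu)}$ factors into known, bounded functions of fresh Gaussian vectors. Hermite truncation approximates each factor without increasing its second moment, so the product cannot explode.

*3) Tracking Lipschitz Approximants (Lemmas C.1–C.3).* The resulting polynomials have heavy tails, and their errors could be correlated across coordinates. We show that every step preserves closeness in mean square to a Lipschitz function of the data. That function is the final estimator.

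### 4.2. Nonlinear Objectives

**Corollary 4.3 (Evaluating Nonlinear Objectives)** *Let $V(\mu,z)=\frac1n\sum_j u_j(\mu,z,0)$, where $u$ is $(L,K)$-layered on $\mathbb R^N$ and $2n\le N\le Kn$. Let $\hat\mu'\sim\mathcal N(\mu,D^2)$ for a known diagonal matrix $D$ with $\|D\|\le K$. Under Assumption 2.1, there are an estimator $\hat V(\hat\mu)$ and a constant $c=c(\epsilon,\sigma,K,L)>0$ such that, for all $\mu$ and any dependence between $\hat\mu$ and $\hat\mu'$,*

$$\mathbb P\{|\hat V(\hat\mu)-V(\mu,\hat\mu')|>\epsilon\}\le4e^{-cn}.$$

Think of $V(\mu,z)$ as the true reward of a policy trained on data $z$. Taking $\hat\mu'=\hat\mu$ evaluates the policy on its own training data. Maximizing $\hat V$ over $e^{cn/2}$ such policies then comes within $2\epsilon$ of GR's oracle, with probability at least $1-4e^{-cn/2}$. Taking $D$ smaller forecasts the reward that more data would earn.

## 5. Limits of Learnability

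In this section $\nu_j=1/\sigma^2$ for all $j$, and $a_0>0$ is a small absolute constant.

**Theorem 5.1 (Conditioning Is Nearly Necessary)** *For infinitely many $n$ there is a polyhedron (2.1) with $m\le n$ and the following property. For every $0<a\le a_0\sigma$ and every estimator $\hat Z$, some $\mu$ satisfies*

$$\|\mu\|_\infty\le a,\qquad \kappa(\mu)\le a(\log_2\log_2 n)^{16},\qquad \mathbb P\{|\hat Z-Z^*(\mu)|\ge a/300\}\ge 1/3.$$

With $a$ fixed, this shows that the bound on $\kappa$ in Corollary 3.2 cannot be relaxed to this power of $\log\log n$. With $a=(\log_2\log_2n)^{-16}$, it shows that even for $\kappa\le1$ the error decays no faster than a power of $1/\log\log n$. Without coupling, the optimal error is of order $\log\log n/\log n$ (Cai and Low 2011).

**Theorem 5.2 (Integer Programs)** *For infinitely many $n$ there is a polyhedron (2.1) with $m\le4n$ and a bounded number of nonzeros per row and column, with the following property. Let $Z^{\mathrm{IP}}(\mu)$ be the optimal value over its integer points. For every $0<a\le a_0\sigma$ and every estimator $\hat Z$, some $\mu$ satisfies*

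$$\|\mu\|_\infty\le a,\qquad\kappa(\mu)=0,\qquad\mathbb P\{|\hat Z-Z^{\mathrm{IP}}(\mu)|\ge a/30\}\ge1/3.$$

Both bounds hold regardless of computing power. See Appendix D for the proofs.

## 6. Conclusion and Future Directions

One noisy estimate per coefficient is too little to find a near-optimal solution of a large linear program. If the program is well conditioned, it is enough to learn the optimal value, however densely the constraints couple the variables.

Three questions remain. Our constants deteriorate rapidly with depth, and the optimal dependence on $\epsilon$ and $\kappa$ is unknown. Our proof uses Gaussian noise with known precisions, and count data would need new arguments. Finally, Theorem 5.1 rules out fast rates in general, so practical estimators must exploit additional structure.

## Appendix A: Background Results

Below, $i=\sqrt{-1}$, and $\zeta,\zeta',\dots$ are independent standard Gaussian vectors. Fact (G1) is in Boucheron et al. (2013), and (G2)–(G5) are in Janson (1997).

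**(G1)** If $f$ is real-valued and $C$-Lipschitz, then $\mathbb P\{|f(\zeta)-\mathbb Ef(\zeta)|>t\}\le2e^{-t^2/(2C^2)}$.

**(G2)** Gaussian $L^2$ is the orthogonal sum of the Hermite levels $\mathcal H_0,\mathcal H_1,\dots$, with projections $\Pi_d$. The operator $\mathcal Tf(y)=\mathbb Ef(y/2+\sqrt3\zeta/2)$ acts on $\mathcal H_d$ as multiplication by $2^{-d}$. For smooth $f$ with $f,\nabla f\in L^2$, we have $\mathbb E\|\nabla f\|_2^2=\sum_d d\,\mathbb E|\Pi_df|^2$.

**(G3)** Let $S^\sharp(y)=\mathbb ES(y+i\zeta)$. The map $S\mapsto S^\sharp$ is a bijection from homogeneous polynomials of degree $d$ onto $\mathcal H_d$. It preserves real coefficients, and $S^\sharp-S$ has degree less than $d$.

**(G4)** For every polynomial $q$ and real $s$, $\mathbb E\,q(x+s\zeta+is\zeta')=q(x)$.

**(G5)** On $\mathcal H_d$, for $2\le p<\infty$, the $L^p$ norm is at most $C(p,d)$ times the $L^2$ norm, in every dimension.

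We also use one fact from optimization (Beck and Teboulle 2009, Theorem 3.1).

**(O)** Let $f$ be concave with $\gamma$-Lipschitz gradient, and let $\bar x$ maximize it over a compact convex set. Projected gradient ascent with step $1/\gamma$ satisfies $f(\bar x)-f(x^T)\le\gamma\|\bar x-x^0\|_2^2/(2T)$.

## Appendix B: Proof of Theorem 3.1

Scale $(A,b)$ so that $\|A\|=1$. Let $\gamma=4C_\mu/\epsilon^2$ and $T=\lceil\max(2/\epsilon^2,2\gamma/\epsilon)\rceil$. The function

$$f(x)=\mu^\top x-\tfrac\gamma2\|(Ax-b)^+\|_2^2$$

is concave with $\gamma$-Lipschitz gradient, and its maximum over $[0,1]^n$ is at least $nZ^*(\mu)$. Starting from $x^0=0$, iterate

$$x^{t+1}=\mathrm{clip}_{[0,1]}\big(x^t+\mu/\gamma-A^\top(Ax^t-b)^+\big).$$

Put $v=\|(Ax^T-b)^+\|_2$. By (O),

$$\mu^\top x^T-\tfrac\gamma2v^2\ \ge\ nZ^*(\mu)-\frac{\gamma n}{2T}.$$

Since $\mu^\top x^T-nZ^*(\mu)\le\|\mu\|_1\le C_\mu n$, it follows that $v^2\le n(2C_\mu/\gamma+1/T)\le\epsilon^2n$. Therefore

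$$Z^*(\mu)-\epsilon/4\ \le\ \tfrac1n\mu^\top x^T\ \le\ Z^*_\epsilon(\mu). \tag{B.1}$$

We now express $\mu^\top x^T$ through a layered map. Use the state $(\mu,x,r)\in\mathbb R^N$, where $N=2n+m$. Each iteration consists of two layers:

$$r\leftarrow(Ax-b)^+,\qquad x\leftarrow\mathrm{clip}_{[0,1]}(x+\mu/\gamma-A^\top r).$$

Let $h(t)=\min(|t|,C_\mu+1)^2/4$. A last layer outputs $(h(\mu+x),-h(\mu-x),0)$, with the Lipschitz constant of $h$ absorbed into its matrix. This gives a layered map $u$ with $\sum_ju_j(\mu,0,0)=\mu^\top x^T$. Its depth and matrix norms depend only on $\epsilon$ and $C_\mu$.

Let $G$ be given by Theorem 4.2 with accuracy $\epsilon/(4K+8)$. Let $e$ be centered Gaussian noise, independent of $\hat\mu$, such that $(\hat\mu,0,0)+e$ has covariance $\sigma^2I$. Define

$$\hat Z(z)=\frac1n\sum_{j=1}^N\mathbb E_e\,G_j\big((z,0,0)+e\big).$$

By Cauchy–Schwarz and $N\le(K+2)n$, the mean of $\hat Z(\hat\mu)$ is within $\epsilon/4$ of $\frac1n\mu^\top x^T$. The function $\hat Z$ is $C\sqrt{(K+2)/n}$-Lipschitz. By (G1), $\hat Z(\hat\mu)$ is within $\epsilon/2$ of its mean with probability at least $1-2e^{-cn}$, where $c=\epsilon^2/(8\sigma^2C^2(K+2))$. Together with (B.1), this proves the theorem. If $b$ is also estimated, append it to the state as a further input. □

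## Appendix C: Proofs of the Results in Section 4

### C.1. Proof of Theorem 4.2

Fix $\epsilon,\sigma,K,L$. An *instance* is a dimension $N$ together with the layers of an $(L,K)$-layered map. Every object below is defined for all instances at once. "Uniformly" means over instances and over $\mu\in\mathbb R^N$. Degrees, variances and numbers of inputs never depend on the instance or on $\mu$.

An *input list* is a finite list of independent random vectors in $\mathbb R^N$. Each is either a *pilot* $Y\sim\mathcal N(\mu,s^2I)$ or a *seed* $\zeta\sim\mathcal N(0,I)$. An *array* is a measurable $\mathbb C^N$-valued function of the inputs whose definition does not involve $\mu$. For any random vector $U$, let

$$\|U\|_\mu^2=\frac1N\sum_j\mathbb E_\mu|U_j|^2.$$

An array $U$ is *tame* if for every $\eta>0$ there is a constant $C$ such that, in every instance, some $C$-Lipschitz function $G$ of the inputs satisfies $\sup_\mu\|U-G\|_\mu\le\eta$.

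A *surrogate* over a list $\mathcal Y$ of pilots is a vector $q=(q_1,\dots,q_N)$ of polynomials of bounded degree on $\mathbb C^N$, whose coefficients are functions of $\mathcal Y$. It is *tame* if, for every $s>0$, the array $q(Y+is\zeta)$ is tame over $(\mathcal Y,Y,\zeta)$, where $Y\sim\mathcal N(\mu,s^2I)$ and $\zeta$ are new inputs. Enlarging the list preserves both notions of tameness.

*Proof of Theorem 4.2.* Suppose first that we have independent pilots with variances $2\sigma^2,4\sigma^2,8\sigma^2,\dots$, to be used in that order.

The surrogate $q^0(x)=x$ is tame. If $q^{\ell-1}$ is real and tame, then so is $Q=W^\ell q^{\ell-1}$, by Lemma C.1(i). For any $\delta>0$, Lemma C.4 gives a real tame surrogate $q^\ell$ with $\|q^\ell(\mu)-\varphi^\ell(Q(\mu))\|_\mu\le\delta$. Hence

$$\|q^\ell(\mu)-u^\ell(\mu)\|_\mu\le\delta+K\,\|q^{\ell-1}(\mu)-u^{\ell-1}(\mu)\|_\mu.$$

Choose $\delta$ so that $\|q^L(\mu)-u(\mu)\|_\mu\le\epsilon/2$ uniformly.

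Let $Y$, with variance $s^2$, be the next unused pilot. By (G4), the array $q^L(Y+is\zeta)$ has conditional mean $q^L(\mu)$ given the earlier pilots. It is tame, so it is within $\epsilon/2$ of a $C_0$-Lipschitz function $G_0(Y^1,\dots,Y^R,\zeta)$ of all the pilots used. Neither $C_0$ nor $R$ depends on the instance. By Jensen's inequality,

$$\|\mathbb E_\mu\operatorname{Re}G_0-u(\mu)\|_2\le\epsilon\sqrt N.$$

It remains to generate the pilots from one observation. Since $\sum_t2^{-t}\le1$, Cauchy–Schwarz shows that the $R\times R$ matrix $\mathrm{diag}(2^t)-\mathbf 1\mathbf 1^\top$ is positive semidefinite. Let $(e^1,\dots,e^R)$ be centered Gaussian, independent of $\xi$, with covariance $\sigma^2(\mathrm{diag}(2^t)-\mathbf 1\mathbf 1^\top)\otimes I$. Then the vectors $\mu+\sigma\xi+e^t$ are independent pilots with the required variances. The map

$$G(z)=\mathbb E_{e,\zeta}\operatorname{Re}G_0(z+e^1,\dots,z+e^R,\zeta)$$

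is $C_0\sqrt R$-Lipschitz and has the required mean. □

### C.2. Auxiliary Lemmas for Theorem 4.2

**Lemma C.1 (Properties of Tame Arrays)**

*i) Tameness is preserved by sums and by deterministic matrices of uniformly bounded norm. It is also preserved by applying uniformly Lipschitz deterministic functions coordinatewise to finitely many tame arrays.*

*ii) Tameness is preserved by averaging over a seed. It is also preserved by substituting for the inputs fixed linear combinations of a new input list, provided these combinations have the same joint law as the old inputs for every $\mu$.*

*iii) The coordinatewise product of finitely many tame arrays is tame if their entries have uniformly bounded moments of every order.*

*iv) If $U$ is tame and $\|U\|_\mu$ is uniformly bounded, then its projection $\Pi_dU$ in any one seed is tame.*

*v) If $U$ is tame and $\mathbb E_\mu U=0$ for all $\mu$, then $\|U\|_\mu$ is uniformly bounded, and $\|(|U|-B)^+\|_\mu\to0$ uniformly as $B\to\infty$.*

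*Proof.* For i) and ii), apply the same operation to the Lipschitz approximants. Note also that an array which can be uniformly approximated by tame arrays is tame.

For iii), project each factor onto the complex disc of radius $M$. The product of the truncated factors is tame by i). By Hölder's and Markov's inequalities, it converges uniformly to the original product as $M\to\infty$.

For iv), the point $2^{-d}$ is isolated in the compact set $\{0\}\cup\{2^{-k}:k\ge0\}$. By Weierstrass's theorem, some polynomial $h$ satisfies $|h(2^{-k})-\mathbb I(k=d)|\le\eta$ for all $k$. By (G2), $\|\Pi_dU-h(\mathcal T)U\|_\mu\le\eta\|U\|_\mu$. The array $h(\mathcal T)U$ is tame by i) and ii).

For v), let $G$ be a Lipschitz approximant with error $\eta$. Then $\|U-(G-\mathbb E_\mu G)\|_\mu\le\eta$. By (G1), the entries of $G-\mathbb E_\mu G$ have uniformly sub-Gaussian tails. This bounds $\|U\|_\mu$. Since $t\mapsto(|t|-B)^+$ is 1-Lipschitz, it also gives $\|(|U|-B)^+\|_\mu\le2\eta$ uniformly for large $B$. □

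**Lemma C.2 (Extracting the Top Degree)** *Let $q$ be a tame surrogate over $\mathcal Y$ of degree at most $r$, and let $S$ be its homogeneous part of degree $r$. Let $Y'$ be one new pilot, of any variance $s^2$. Then $S^\sharp(\zeta)$ is tame over $(\mathcal Y,Y',\zeta)$.*

*Proof.* Take new seeds $\zeta,\zeta',\zeta''$ and put $w=Y'+is\zeta''$. Let $\tau\in\mathbb C$ have modulus one. The real and imaginary parts of $w+\tau(\zeta+i\zeta')$ are independent of each other and of $\mathcal Y$. Their laws are $\mathcal N(\mu,(s^2+1)I)$ and $\mathcal N(0,(s^2+1)I)$. By Lemma C.1(ii), $q(w+\tau(\zeta+i\zeta'))$ is tame.

As a polynomial in $\tau$, this array has degree at most $r$, and the coefficient of $\tau^r$ is $S(\zeta+i\zeta')$. Therefore

$$S(\zeta+i\zeta')=\frac1{r+1}\sum_{\tau^{r+1}=1}\tau^{-r}\,q\big(w+\tau(\zeta+i\zeta')\big)$$

is tame. Averaging over $\zeta'$ and $\zeta''$ gives $S^\sharp(\zeta)$. □

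**Lemma C.3 (Centering at a Pilot)** *Let $p$ be a vector of polynomials of bounded degree, with coefficients depending on $\mathcal Y$. Suppose that $p(\zeta)$ is tame over $(\mathcal Y,\zeta)$ and has uniformly bounded norm. Let $Y'\sim\mathcal N(\mu,t^2I)$ be a new pilot. Then $x\mapsto p((x-Y')/t)$ is a tame surrogate over $(\mathcal Y,Y')$.*

*If also $\mathbb E[|p_j(\zeta)|^2\mid\mathcal Y]\le1$ for all $j$, then for each $s$ the entries of this surrogate at $x=Y+is\zeta$ have uniformly bounded moments of every order.*

*Proof.* By Lemma C.1(iv), we may treat each Hermite level of $p$ separately. So let $p=S^\sharp$ with $S$ homogeneous of degree $d$. At $x=Y+is\zeta$, the argument of $p$ is $\alpha_0\zeta_1+\beta_0\zeta$, where

$$\zeta_1=\frac{Y-Y'}{\sqrt{s^2+t^2}},\qquad\alpha_0=\frac{\sqrt{s^2+t^2}}t,\qquad\beta_0=\frac{is}t.$$

The vectors $\zeta_1,\zeta$ are standard Gaussian and independent of each other and of $\mathcal Y$. Also $\alpha_0^2+\beta_0^2=1$.

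For $(\alpha,\beta)\in\mathbb C^2$, define

$$F(\alpha,\beta)=\mathbb E_{\zeta',\zeta''}\,S\big(\alpha(\zeta_1+i\zeta')+\beta(\zeta+i\zeta'')\big).$$

This is homogeneous of degree $d$ in $(\alpha,\beta)$. If $\alpha^2+\beta^2=1$, then $\alpha\zeta'+\beta\zeta''$ has the same polynomial moments as a standard Gaussian vector. In that case $F(\alpha,\beta)=p(\alpha\zeta_1+\beta\zeta)$.

A binary form of degree $d$ is determined linearly by its values at $d+1$ pairwise non-proportional points. Let $\theta_l=\pi l/(d+1)$. There are thus constants $c_l$, depending only on $d,s,t$, such that

$$p(\alpha_0\zeta_1+\beta_0\zeta)=\sum_{l=0}^dc_l\,p(\zeta_1\cos\theta_l+\zeta\sin\theta_l).$$

Each argument on the right is standard Gaussian, independent of $\mathcal Y$, and a fixed linear combination of inputs. Each term is therefore tame by Lemma C.1(ii). The moment bound follows from the same identity and (G5), applied conditionally on $\mathcal Y$. □

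**Lemma C.4 (Passing through a Nonlinearity)** *Let $Q$ be a real tame surrogate of degree at most $D$, where $D\ge1$. Let $\varphi$ be coordinatewise 1-Lipschitz and let $\delta>0$. Using $2D$ new pilots with any prescribed variances, one can construct a real tame surrogate $q$ such that $\|q(\mu)-\varphi(Q(\mu))\|_\mu\le\delta$ uniformly.*

*Proof.* Products and scalar functions of vectors are taken coordinatewise.

*Step 1: Peeling.* Set $Q_D=Q$. For $r=D,D-1,\dots,1$, suppose $Q_r$ is real, tame and of degree at most $r$. Let $S_r$ be its part of degree $r$. Take two new pilots, and spend the first in Lemma C.2. Call the second $Y^r$, with variance $s_r^2$, and define

$$H_r=s_r^{\,r}S_r^\sharp,\qquad Q_{r-1}(x)=Q_r(x)-H_r\big((x-Y^r)/s_r\big).$$

By (G3), $Q_{r-1}$ is real and has degree at most $r-1$. The array $H_r(\zeta)$ is tame by Lemma C.2, and it is centered because $r\ge1$. Its norm is thus uniformly bounded by Lemma C.1(v). Lemma C.3 now shows that $Q_{r-1}$ is tame.

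At the end, $Q_0$ is constant in $x$. With $\xi^r=(\mu-Y^r)/s_r$, we have

$$Q(\mu)=Q_0+\Delta,\qquad\Delta=\sum_{r=1}^DH_r(\xi^r).$$

The vector $\xi^r$ is standard Gaussian and independent of all earlier pilots, which determine $H_r$. So $H_r(\xi^r)$ has the law of $H_r(\zeta)$. Moreover, $(|\Delta|-B)^+\le\sum_r(|H_r(\xi^r)|-B/D)^+$. By Lemma C.1(v), we can choose $B$ so that, uniformly,

$$2\,\|(|\Delta|-B)^+\|_\mu\le\delta/3. \tag{C.1}$$

*Step 2: Trigonometric approximation.* Let $\Lambda$ be the triangle wave of period $4B$ with $\Lambda(t)=t$ on $[-B,B]$. It is 1-Lipschitz, and $|t-\Lambda(t)|\le2(|t|-B)^+$. The function

$$t\mapsto\varphi_j(Q_{0,j}+\Lambda(t))-\varphi_j(Q_{0,j})$$

is $4B$-periodic, 1-Lipschitz and bounded by $B$. For some $M=M(B,\delta)$, it is everywhere within $\delta/3$ of its Fejér mean $\sum_{|l|\le M}a_{l,j}e^{i\omega_lt}$, where $\omega_l=\pi l/(2B)$.

Each coefficient $a_{l,j}$ is a 2-Lipschitz function of $Q_{0,j}$ and is bounded by $B$. Also $a_{-l,j}=\overline{a_{l,j}}$. Put $g_{r,l}(y)=\exp(i\omega_lH_r(y))$. By (C.1),

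$$\Big\|\varphi(Q(\mu))-\varphi(Q_0)-\sum_{|l|\le M}a_l\prod_{r=1}^Dg_{r,l}(\xi^r)\Big\|_\mu\le2\delta/3. \tag{C.2}$$

*Step 3: Hermite truncation.* Let $p_{r,l}=\sum_{d\le k}\Pi_dg_{r,l}$. Condition on the pilots that precede $Y^r$. Since $|g_{r,l,j}|=1$ and $H_{r,j}\in\mathcal H_r$, (G2) gives

$$\mathbb E|p_{r,l,j}(\xi^r)|^2\le1,\qquad\mathbb E|(g_{r,l,j}-p_{r,l,j})(\xi^r)|^2\le\frac{\omega_l^2\,r}{k+1}\,\mathbb E\,H_{r,j}(\xi^r)^2. \tag{C.3}$$

Suppressing $l$ and the arguments $\xi^r$, write

$$\prod_rg_r-\prod_rp_r=\sum_r\Big(\prod_{r'>r}g_{r'}\Big)(g_r-p_r)\Big(\prod_{r'<r}p_{r'}\Big).$$

In the $r$th term, the factors $g_{r'}$ have modulus one, and the factors $p_{r'}$ use pilots drawn after $Y^r$. Integrate out $Y^1,\dots,Y^{r-1}$ in that order, using the first bound in (C.3). The second bound then gives

$$\Big\|\prod_rg_{r,l}(\xi^r)-\prod_rp_{r,l}(\xi^r)\Big\|_\mu\le|\omega_l|\sum_r\sqrt{\frac r{k+1}}\,\|H_r(\zeta)\|_\mu. \tag{C.4}$$

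Choose $k$ so that the right side is uniformly at most $\delta/(3B(2M+1))$ for every $l$. Define

$$q(x)=\varphi(Q_0)+\sum_{|l|\le M}a_l\prod_{r=1}^Dp_{r,l}\big((x-Y^r)/s_r\big).$$

This surrogate has degree at most $kD$. It is real because the terms $l$ and $-l$ have conjugate coefficients. By (C.2) and (C.4), $\|q(\mu)-\varphi(Q(\mu))\|_\mu\le\delta$.

*Step 4: Tameness.* By Lemma C.1(i), $\varphi(Q_0)$ and each $a_l$ are tame surrogates of degree zero, and $a_l$ is bounded. By Lemma C.1(i) and (iv), $g_{r,l}(\zeta)$ and $p_{r,l}(\zeta)$ are tame over $\zeta$ and the pilots preceding $Y^r$. By Lemma C.3 and (C.3), each $p_{r,l}((x-Y^r)/s_r)$ is a tame surrogate whose entries at $x=Y+is\zeta$ have uniformly bounded moments. Lemma C.1(iii) and (i) now show that $q$ is tame. □

### C.3. Proof of Corollary 4.3

The map $(\mu,w,y)\mapsto u(\mu,\mu+Dw,y)$ is layered, with constants depending only on $K$ and $L$. Let $G$ be given by Theorem 4.2 for this map, with accuracy $\epsilon/(2K)$. Take $e$ as in Appendix B and an independent seed $\zeta\in\mathbb R^n$. Set

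$$\hat V(z)=\frac1n\sum_j\mathbb E_{\zeta,e}\,G_j\big((z,\zeta,0)+e\big).$$

Conditioning on $\zeta$ shows that $\mathbb E\hat V(\hat\mu)$ is within $\epsilon/2$ of $\mathbb EV(\mu,\mu+D\zeta)=\mathbb EV(\mu,\hat\mu')$. Both $\hat V$ and $V(\mu,\cdot)$ are $O(n^{-1/2})$-Lipschitz. Apply (G1) to each with deviation $\epsilon/4$ and take a union bound. □

## Appendix D: Proofs of the Results in Section 5

Each proof constructs two priors on $\mu$. The resulting laws of $\hat\mu$ have total variation distance $o(1)$, while the optimal values fall, with probability $1-o(1)$, in ranges more than $2t$ apart. Thresholding an estimator gives a test between the priors. Hence under one of them the estimator errs by at least $t$ with probability at least $1/2-o(1)$.

We bound total variation by an erasure argument, as in information percolation (Polyanskiy and Wu 2020). Call a family of laws $(P_s)$ *$\rho$-hiding* if $P_s=(1-\rho)P+\rho P'_s$ for a common law $P$. We think of an independent coin that *reveals* $s$ with probability $\rho$. For finitely many fixed vectors $v_s$, the laws $\mathcal N(av_s,\sigma^2I)$ are $\rho$-hiding with $\rho\to0$ as $a/\sigma\to0$. To see this, let $(1-\rho)P$ be the pointwise minimum of their densities.

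### D.1. Proof of Theorem 5.1

We apply polynomial secret sharing (Shamir 1979) recursively on a tree, and write the associated dynamic program as a linear program (Martin et al. 1990). The idea of hiding information in a tree over a large alphabet was suggested by the untestable formulas of Fischer et al. (2016).

*The forest.* Let $q_k$ be the least power of two that is at least $(k+7)^2$. Then $q_0=64$, $q_{k+1}\le q_k^2$ and $\sum_k3/q_k\le1/2$. Take $2^{2^L}$ trees of height $L$, with leaves at level 0.

Nodes at level $k$ have labels in the field $\mathbb F_{q_k}$. A node at level $k+1$ has $q_k^5$ children. Each child $u$ is assigned a point $t_u\in\mathbb F_{q_k}$, with every point used equally often. Let $d_k$ be the number of leaves under a level-$k$ node, and let $\ell$ be the total number of leaves.

Identify $\mathbb F_{q_{k+1}}$ with a subset of $\mathbb F_{q_k}^2$. An *option* at level $k+1$ is a polynomial $f(t)=c_0+c_1t+c_2t^2+c_3t^3$ over $\mathbb F_{q_k}$ with $(c_2,c_3)$ in this subset. Its label is $(c_2,c_3)$. At a leaf, the options are the labels themselves.

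*The program.* Each leaf $u$ has a variable $y_{u,s}\in[0,1]$ for each label $s$. Each node $v$ at level $k+1$ has $d_k$ variables in $[0,1]$ for each option $f$, and $y_{v,f}$ denotes their average. For every level-$k$ node $u$ with parent $v$, and every label $s$, impose

$$\sum_{g:\ \mathrm{label}(g)=s}y_{u,g}\ \le\sum_{f:\ f(t_u)=s}y_{v,f}, \tag{D.1}$$

with both sides multiplied by $\sqrt{d_k}$. At a root, the right side of (D.1) is $\mathbb I(s=0)$. Level $k+1$ contributes at most $\ell/q_k$ variables. Thus $\ell\le n\le65\ell$, $m\le n$ and $L\le\log_2\log_2n$.

*The priors.* Give all roots label 0 under the first prior and label 1 under the second. Each internal node draws a uniform option $f$ with its own label, and passes the label $f(t_u)$ to child $u$. The coefficient of a leaf variable $y_{u,s}$ is $a$ if $s$ is the label of $u$. All other coefficients are zero.

*The values differ.* Under the first prior, the drawn options are feasible, so $nZ^*=a\ell$. Under the second, take any feasible $y$, and let $p_u$ be the left side of (D.1) at the true label of $u$. Then $p_u=0$ at the roots, and every node has total mass at most one.

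An option with a wrong label agrees with the drawn polynomial in at most three points. So the average of $p_u$ over the children of a level-$(k+1)$ node $v$ is at most $p_v+3/q_k$. The average over all leaves is therefore at most $1/2$, and $nZ^*\le a\ell/2$. The two values differ by at least $a/130$.

*The data do not.* Suppose the laws of the data below a level-$k$ node, indexed by its label, are $\rho_k$-hiding. Because $c_0,c_1$ are uniform, the joint law of the labels of any two children does not depend on the parent's label. So nothing is learned about that label unless at least three children reveal, and we may take $\rho_{k+1}\le(q_k^5\rho_k)^3$.

Choose $a_0$ so that $\rho_0\le64^{-15}$. Since $q_k\le64^{2^k}$, induction gives $\rho_k\le64^{-15\cdot2^k}$. The total variation distance is at most $2^{2^L}\rho_L=o(1)$.

*The condition number.* Write $q=q_L$. Multiply each $y_{v,f}$ by the square root of the number of variables it averages. The map from $x$ to these rescaled averages has orthonormal rows. In the new coordinates, the constraint matrix has entries of size at most $q^{5/2}$, with at most $2q^4$ nonzeros per row and $2q^5$ per column. Hence $\|A\|\le2q^7$.

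At a leaf, let $J_u(s)$ be the objective coefficient of $y_{u,s}$. At an internal node, let

$$J_v(s)=\max_{f:\ \mathrm{label}(f)=s}\ \sum_{u\text{ child of }v}J_u(f(t_u)).$$

Give the scaled constraint $(u,s)$ at level $k$ the price $J_u(s)/\sqrt{d_k}$. All reduced costs are then nonpositive, and the dual objective equals $\sum_{\text{roots }u}J_u(0)$. Following the maximizing options down each tree attains this value in the primal, so the prices are optimal.

Since $0\le J_u(s)\le ad_k$, we have $\|\lambda\|_2^2\le a^2\ell(L+1)q$. Using $q\le2(L+7)^2$,

$$\kappa(\mu)\le2a\,q^{15/2}\sqrt{L+1}\le aL^{16}$$

for all large $L$. □

### D.2. Proof of Theorem 5.2

For every $g\ge3$ there is a 24-regular graph of girth at least $g$ on $h\le24^g$ vertices (Erdős and Sachs 1963). Take one variable per vertex and one per edge, so $n=13h$. For each edge $e=uv$, impose

$$|x_u-x_v|\le x_e\le\min(x_u+x_v,\ 2-x_u-x_v).$$

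These are $48h\le4n$ inequalities, and their integer solutions are the cuts. Let $\mu_v=0$ and $\mu_e\in\{-a,a\}$. In the linear program, setting every $x_v=1/2$ leaves each $x_e$ free. So $\lambda=0$ is dual optimal and $\kappa(\mu)=0$.

Under the first prior, $\mu_e=a$ exactly on the edges of a uniformly random cut. The edge signs are pairwise independent, so $nZ^{\mathrm{IP}}=(6+o(1))ah$ in probability as $g\to\infty$.

Under the second prior, the signs are independent and uniform. Hoeffding's inequality and a union bound over cuts give $\mathbb P\{nZ^{\mathrm{IP}}\ge5ah\}\le2^he^{-25h/24}=o(1)$. The two values thus differ by at least $(1-o(1))a/13$.

Choose $a_0$ so that the two laws $\mathcal N(\pm a,\sigma^2)$ are $\rho$-hiding with $\rho=24^{-3}$. The expected number of cycles among the revealed edges is at most

$$h\sum_{k\ge g}(24\rho)^k\le2\cdot24^{-g}.$$

On a forest, the signs are independent and uniform under both priors. The total variation distance is therefore $o(1)$. □
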